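# Tracy–Widom law for exact support recovery using log-sum penalty and adaptive smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing with the log-sum penalty and adaptive smoothing has been analyzed through state evolution, which sends the dimension $N$ to infinity before the iteration count. That analysis finds a zero-error fixed point and, in the hard phase, a competing finite-error one. We ask whether either attracts the algorithm itself at finite $N$. The finite-error point never does: almost surely, every convergent run converges to the true signal. For the zero-error point, the answer stays random as $N\to\infty$. Stable convergence with the exact support is possible precisely when the Gram matrix of the support columns has no eigenvalue outside the Marchenko–Pastur interval. At every measurement rate above the information-theoretic threshold, this has limiting probability $F_1(0)^2\approx0.692$, where $F_1$ is the Tracy–Widom distribution. Otherwise, a run started next to the signal loses the support after order $N^{1/3}\log N$ iterations, and we find the limit law of this time. A small gain in the threshold update removes the obstruction and yields the exact support in $O(\log N)$ iterations throughout the easy phase.

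## I. Introduction

Compressed sensing reconstructs a sparse vector from an underdetermined linear system. Approximate message passing (AMP) [2] is attractive for this task because a scalar recursion, state evolution (SE), predicts its error under Gaussian measurements [3]. Reconstruction thresholds are then read off from the fixed points of SE.

Morita, Ricci-Tersenghi, and Ohzeki [1] applied this approach to the log-sum penalty [4]; see also Ref. [5]. Their adaptive smoothing keeps the penalty as nonconvex as continuity of the thresholding function allows. They find an easy phase, where SE reaches zero mean squared error (MSE) from an uninformed start. They also find a hard phase, where SE is captured by a finite-MSE fixed point, which they interpret as a metastable state.

An algorithm, however, runs on a single matrix. A fixed point of SE fixes only two averages, and it need not describe the limit $t\to\infty$ at finite $N$. This raises a basic question: which of the two fixed points attracts the algorithm, and does the algorithm ever settle on the true support?

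Existing theory does not answer this. Finite-sample versions of SE cover $o(\log N/\log\log N)$ iterations [6], or polynomially many for noisy sparse and robust regression [7]. Convergence at finite $N$ is known for $\mathbb Z_2$ synchronization [8], and local stability is known for damped AMP with strictly convex penalties [9]. The closest work is that of Ma, Kang, Silverstein, and Baron [10], who linearize AMP at the LASSO solution and obtain local stability for large random matrices. There the threshold has a positive limit, as it does in support identification for proximal methods [11]. Under adaptive smoothing the threshold vanishes together with the error, and the outcome depends on which vanishes faster.

We show that the two decay rates agree exactly when the spectrum of the support columns lies in the Marchenko–Pastur interval. Edge fluctuations of size $N^{-2/3}$ therefore decide the outcome. Our results are the following.

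1. The algorithm has no finite-error resting state, even approximately.
2. It can settle stably on the exact support with limiting probability $F_1(0)^2$, whatever the density $\rho$ and the measurement rate $\alpha>\rho$. Any positive smoothing offset reduces this probability to zero.
3. When it cannot, the lifetime of the support has an explicit limit law.
4. A gain in the threshold update raises the probability to one across a window of width $N^{-1/3}$. With a small fixed gain, an uninformed start succeeds throughout the easy phase.

To our knowledge, no such law has been obtained for a sparse recovery algorithm. Several ingredients have precedents. Instability of finite-error solutions was observed numerically for other concave penalties [12, 13]. The Chebyshev polynomials below occur in average-case optimization [14] and in the study of spectral edges [15]. Edge statistics also govern the halting times of eigenvalue algorithms [16].

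Section II defines the model and the iteration. Sections III and IV treat the finite-MSE and zero-MSE fixed points. Section V treats the uninformed start, and Sec. VI discusses the scope of the results. The proofs are in the appendices.

## II. Problem setting and formulation

### A. Problem formulation

Fix $0<\rho<\alpha<1$ and let $M=\lfloor\alpha N\rfloor$. The entries of $x^0\in\mathbb R^N$ are i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. We observe $y=Bx^0$, where $B\in\mathbb R^{M\times N}$ is independent of $x^0$ and has i.i.d. $\mathcal N(0,1/M)$ entries. This is the model of Ref. [1], with the matrix and the residual multiplied by $\sqrt{N/M}$.

Write $I=\operatorname{supp}x^0$, $K=|I|$, and $\kappa=K/M$, so that $\kappa\to\bar\kappa=\rho/\alpha$. The columns in $I$ form $B_I$, and the others form $G$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants $c,C>0$ do not depend on $N$. We use throughout that $\|B\|\le C$ w.h.p.

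### B. Proximal operator

Let $S$ be the proximal operator of $\lambda\log(|x|+\varepsilon)$, and put $\nu=\sqrt\lambda$. For $\varepsilon\ge\nu$ it is continuous, and it vanishes exactly when $|h|\le\vartheta:=\lambda/\varepsilon$ [17]. We set $S'=0$ there. If $x=S(h)\ne0$, then

$$h=x+\frac{\lambda\operatorname{sign}x}{|x|+\varepsilon},\qquad S'(h)=\Big(1-\frac{\lambda}{(|x|+\varepsilon)^2}\Big)^{-1}>1.\tag{1}$$

In that case $|x|\le|h|\le|x|+\varepsilon$. It follows that

$$|h-S(h)|\le\min\Big(\nu,\frac{\nu^2}{|h|}\Big)\ \text{ for all }h,\qquad 1<S'(h)\le\Big(1-\frac{\nu^2}{h^2}\Big)^{-1}\ \text{ for }|h|>\nu.\tag{2}$$

### C. Approximate message passing and adaptive smoothing

The state $(x_t,z_t,\lambda_t)$ is updated by

$$\begin{aligned}
h_t&=x_t+B^\top z_t,& x_{t+1}&=S(h_t),& b_t&=\frac1M\sum_iS'(h_{t,i}),\\
z_{t+1}&=y-Bx_{t+1}+b_tz_t,&\lambda_{t+1}&=e^{2\gamma}b_t\lambda_t,&\varepsilon_t&=e^{|\gamma|}\sqrt{\lambda_t}+\Delta,
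\end{aligned}\tag{3}$$

where $S$ has parameters $(\lambda_t,\varepsilon_t)$. A run with $b_t=0$ is stopped and counted as a failure.

The algorithm of Ref. [1] is the case $\gamma=0$ with offset $\Delta\ge0$. Its fastest schedule is $\gamma=\Delta=0$, which we call the *original rule*. The gain $\gamma$ is our addition. We always assume $|\gamma|\le\frac18\log(\alpha/\rho)$, so that $e^{\gamma}\sqrt\kappa$ and $e^{2\gamma}\sqrt\kappa$ are at most $1-c$ w.h.p.

The uninformed start is $(x_0,z_0,\lambda_0)=(0,y,1/\alpha)$. Its SE, with a scalar signal $x^0$, $Z\sim\mathcal N(0,1)$, and $\tau_t^2=\mathrm{MSE}_t/\alpha$, is

$$\tau_{t+1}^2=\frac1\alpha\mathbb E\big(S(x^0+\tau_tZ)-x^0\big)^2,\qquad\lambda_{t+1}=\frac{e^{2\gamma}\lambda_t}{\alpha}\mathbb E S'(x^0+\tau_tZ),\qquad\tau_0^2=\frac\rho\alpha.\tag{4}$$

The *easy phase* is the set of $(\rho,\alpha)$ for which $(\tau_t,\lambda_t)\to(0,0)$ under the original rule.

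## III. Absence of metastable states

At a fixed point of Eq. (4) with $\gamma=0$ and $\lambda>0$, we have $\mathbb ES'=\alpha$. Since $S'$ is either zero or larger than one, $\mathbb E(S')^2>\alpha$. Every such fixed point therefore violates the de Almeida–Thouless condition of Ref. [1].

The same observation has a stronger consequence at finite $N$. A stationary state has $b=1$, so it solves $y=Bx$ with fewer than $M$ nonzero entries. Only the true signal does so.

**Theorem III.1.** *Let $\gamma=0$ and fix $\Delta\ge0$.*

*(a) Almost surely, every trajectory whose state converges satisfies $x_t\to x^0$.*

*(b) For each $R\ge1$ there is $C$ such that the following holds w.h.p. Every state with $R^{-1}\le\lambda\le R$ and $\|x\|,\|z\|\le R\sqrt N$, with successor $(x',z',\lambda')$, satisfies*

$$\frac{\|x-x^0\|}{\sqrt N}\le Cd,\qquad d:=\frac{\|x'-x\|+\|z'-z\|}{\sqrt N}+|\lambda'-\lambda|.\tag{5}$$

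The proof is in Appendix A. Equation (5) is uniform over states, so it holds at all times. A run that stays in this range with finite MSE moves a macroscopic distance at every step. The finite-MSE fixed point of SE can thus describe only stationary averages of a moving trajectory.

## IV. Stability of perfect reconstruction

### A. Locked states and linearization

Consider the states supported on $I$, which form $\mathbb R^I\times\mathbb R^M\times(0,\infty)$. Let $\mathcal L$ be the set of those whose trajectory satisfies

$$\operatorname{supp}x_t=I\ \text{ for all }t\ge0,\qquad x_t\to x^0,\qquad\lambda_t\to0.$$

A run *locks* if it enters $\mathcal L$. It *locks stably* if it enters the interior of $\mathcal L$ in this space, so that locking survives a small perturbation. SE suggests that locking should occur. Under the original rule, its fraction of false positives tends to zero throughout the easy phase (Appendix E.3).

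Put $e_t=(x_t-x^0)_I$, $v_t=(x_t)_{I^c}$, $w_t=(e_t,z_t)$, and $\psi_t=(h_t-x_{t+1})_I$. Equation (3) gives the exact identity

$$w_{t+1}=Tw_t-(0,Gv_{t+1})+f_{t+1},\qquad T=\begin{pmatrix}1&B_I^\top\\-B_I&\kappa-B_IB_I^\top\end{pmatrix},\tag{6}$$

where $f_{t+1}=(-\psi_t,\ B_I\psi_t+(b_t-\kappa)z_t)$.

Each singular value $s_k$ of $B_I$ contributes to $T$ the block

$$T_k=\begin{pmatrix}1&s_k\\-s_k&\kappa-s_k^2\end{pmatrix},\qquad\det T_k=\kappa,\qquad X_k:=\frac{\operatorname{tr}T_k}{2\sqrt\kappa}=\frac{1+\kappa-s_k^2}{2\sqrt\kappa}.$$

On the remaining directions, $T$ is multiplication by $\kappa$. With $X_*=\max_k|X_k|$, the spectral radius of $T$ is therefore

$$r=\sqrt\kappa\,e^{\omega},\qquad\cosh\omega=\max(1,X_*),\qquad\omega\ge0.\tag{7}$$

In particular, $\omega=0$ exactly when all $s_k^2$ lie in the Marchenko–Pastur interval $[(1-\sqrt\kappa)^2,(1+\sqrt\kappa)^2]$.

On a locked trajectory $b_t\to\kappa$. Under the original rule the threshold then decays like $\kappa^{t/2}$, while a generic error decays like $\kappa^{t/2}e^{\omega t}$. One eigenvalue outside the interval is enough for the error to overtake the threshold.

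### B. Tracy–Widom law

Write the largest and smallest eigenvalues of $B_I^\top B_I$ as

$$\Lambda_\pm=(1\pm\sqrt\kappa)^2\pm\sqrt\kappa\,(1\pm\sqrt\kappa)^{4/3}K^{-2/3}\xi^N_\pm.$$

**Lemma IV.1.** *The pair $(\xi_+^N,\xi_-^N)$ converges in law to independent variables $(\xi_+,\xi_-)$, each with the orthogonal Tracy–Widom distribution $F_1$. The number of $k$ with $|X_k|>1$ is bounded in probability.*

The statements about a single edge are known [15], as is independence for complex matrices [18]. Appendix B proves independence in the real case. Since $X_*=1+\frac12K^{-2/3}\max_\pm(1\pm\sqrt\kappa)^{4/3}\xi_\pm^N$, the lemma gives $\mathbb P(\omega=0)\to F_1(0)^2$ and

$$K^{1/3}\omega\ \Rightarrow\ \Omega:=\max_\pm\,(1\pm\sqrt{\bar\kappa})^{2/3}\sqrt{\max(\xi_\pm,0)}.\tag{8}$$

Let $\mathcal C$ be the open set of states supported on $I$ with $\nu<N^{-4}$ and $\|w\|<\nu/N$.

**Theorem IV.2.** *Allow $\gamma$ to depend on $N$. W.h.p. the following dichotomy holds.*

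*(a) If $\Delta=0$ and $\omega\le\gamma$, then $\mathcal C\subset\mathcal L$, and trajectories from $\mathcal C$ satisfy $\|x_t-x^0\|=O(r^t)$.*

*(b) If $\Delta>0$ or $\omega>\gamma$, then $\mathcal L$ has Lebesgue measure zero. No run locks stably, whatever its initial condition.*

*Consequently, for $\Delta=0$ and $\gamma=g(\rho N)^{-1/3}$,*

$$\lim_{N\to\infty}\mathbb P(\text{stable locking is possible})=\begin{cases}F_1\!\Big(\dfrac{g^2}{(1+\sqrt{\bar\kappa})^{4/3}}\Big)\,F_1\!\Big(\dfrac{g^2}{(1-\sqrt{\bar\kappa})^{4/3}}\Big),&g\ge0,\\[2mm]0,&g<0.\end{cases}\tag{9}$$

The proof is in Appendix C. The original rule sits exactly on the jump of Eq. (9). Its value there is $F_1(0)^2=(0.8319\ldots)^2\approx0.692$, independently of $\rho$ and $\alpha$.

### C. Lifetime of the support

The same law appears when the algorithm is started next to the signal. Let $\zeta$ be an independent standard Gaussian vector supported on $I$. Fix $a\ge2$, take $0<\sigma\le N^{-2a-4}$, and start from

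$$x_0=x^0+\sigma\zeta,\qquad z_0=y-Bx_0,\qquad\sqrt{\lambda_0}=N^a\sigma.\tag{10}$$

The threshold initially exceeds the noise level by a factor of order $N^a$. Let $t_*\le\infty$ be the first time at which $\operatorname{supp}x_t\ne I$.

**Theorem IV.3.** *Under the original rule and Eq. (10), $\mathbb P(t_*=\infty)\to F_1(0)^2$, and*

$$\frac{(a+\frac16)\,K^{1/3}\log N}{t_*}\ \Rightarrow\ \Omega.\tag{11}$$

The proof is in Appendix D. On about 31% of instances, the support is exact for order $N^{1/3}\log N$ iterations and then false positives appear. A larger polynomial safety margin changes only the constant.

## V. Reconstruction from an uninformed initial condition

The set $\mathcal C$ is microscopic. A fixed gain enlarges it to a basin that SE can reach in finitely many steps. For any state, with any support, define

$$u=\frac{\|x-x^0\|+\|z\|}{\nu\sqrt N}+\nu^{1/16}.$$

**Theorem V.1.** *Let $\Delta=0$ and fix $\gamma>0$.*

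*(a) For every $\alpha>\rho$ there are $\delta,C>0$ such that, w.h.p., every trajectory with $u_0\le\delta$ lies in $\mathcal C$ for all $t\ge C\log N$.*

*(b) If $(\rho,\alpha)$ is in the easy phase and $\gamma$ is small enough, the same conclusion holds w.h.p. for the uninformed start.*

*These runs lock stably, and $\limsup_{t\to\infty}\|x_t-x^0\|^{1/t}\le r=\sqrt{\rho/\alpha}+o(1)$.*

The proof is in Appendix E. Part (a) gives a macroscopic basin at every rate above the information-theoretic threshold. Part (b) turns the SE prediction into exact recovery at finite $N$.

Suppose the gain in part (b) is switched off at time $\lceil\log^2N\rceil$. The original rule then takes over from a state in $\mathcal C$, and by Theorem IV.2 it locks stably with limiting probability $F_1(0)^2$. Thus this value bounds the probability of stable locking for every initialization of the original rule, and in the easy phase an initialization computed from $(B,y)$ attains it.

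## VI. Discussion and conclusion

The two stable fixed points of SE behave differently at finite size. The finite-MSE point corresponds to no resting state of the algorithm. The zero-MSE point can be approached stably with the exact support on a Tracy–Widom fraction of instances. The cause is the square root in the smoothing rule: the Onsager coefficient $\kappa$ is both the contraction factor of $\lambda$ and the determinant of each block of the error dynamics.

There are limits to what we have proved. When $\omega>0$, the estimate may still converge to $x^0$ while small false positives recur, and we do not claim otherwise. For the original rule run from the uninformed start with no initial gain, we prove only the upper bound $F_1(0)^2$ on stable locking. We neither show that this run locks when $\omega=0$ nor exclude that it hits the null set of Theorem IV.2(b). The extent of the easy phase remains a numerical finding of Ref. [1]. Finally, all statements assume exact arithmetic, so a simulation of Eq. (11) should evolve the rescaled error $w_t/\nu_t$.

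A natural next question is how many false positives persist when $\omega>0$. Heuristically, they must raise $b_t$ by order $\omega$, which suggests order $N^{2/3}$ of them.

## Appendix A: Proof of Theorem III.1

For $J\subset\{1,\dots,N\}$, let $V_J$ be the span of $x^0$ and the coordinate vectors in $J$.

*Part (a).* Almost surely, $B$ has rank $M$ and is injective on every $V_J$ with $|J|<M$. Let the state converge to $(x_*,z_*,\lambda_*)$. It suffices to show that $|\operatorname{supp}x_*|<M$ and $Bx_*=y$.

If $|\operatorname{supp}x_*|\ge M$, then Eq. (1) gives $b_t>1$ for large $t$, so $\lambda_*>0$. Equation (1) then gives $\liminf b_t>1$, which contradicts the convergence of $\lambda_t$.

Next use $y-Bx_{t+1}=z_{t+1}-b_tz_t$. If $\lambda_*>0$, then $b_t\to1$ and the right side tends to zero. If $\lambda_*=0$, then Eq. (2) gives

$$\|B^\top z_t\|_\infty\le\|x_{t+1}-x_t\|_\infty+\nu_t\to0,$$

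so $z_*=0$. Moreover $b_t<1$ infinitely often, and the right side tends to zero along those times. In both cases $Bx_*=y$.

*Part (b).* Since $\|x^0\|\le2\sqrt N$ w.h.p., we may assume that $d$ is smaller than a constant of our choice. We have $|b-1|\le Rd$, and hence

$$\|B(x'-x^0)\|=\|z'-bz\|\le(1+R^2)d\sqrt N.\tag{A1}$$

Let $k=|\operatorname{supp}x'|$. Since $\|x'\|\le(R+1)\sqrt N$, at most $M/2$ entries of $x'$ exceed a suitable constant in modulus. Every other nonzero entry has $S'\ge1+c$. Thus $M(1+Rd)\ge k+c(k-M/2)$, which gives $k\le(1-c')M$ for small $d$.

For $|J|\le(1-c')M$, the unit sphere of $V_J$ has an $\eta/C$-net with at most $(3C/\eta)^{(1-c')M+1}$ points. A fixed unit vector $p$ has $\|Bp\|\le2\eta$ with probability at most $(2\sqrt e\,\eta)^M$. For a small constant $\eta$, the union bound over these nets and at most $2^N$ sets $J$ tends to zero. Together with $\|B\|\le C$, this shows that w.h.p. $\|Bp\|\ge\eta\|p\|$ on all these spaces. Applying this to $p=x'-x^0$ and using Eq. (A1) proves Eq. (5). ∎

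## Appendix B: Proof of Lemma IV.1

Condition on $I$. When $K\to\infty$ and $\limsup K/M<1$, Theorems I.1.1 and I.1.2 of Ref. [15] state that each $\xi_\pm^N$ converges in law to $F_1$. Theorems I.2.2 and I.2.3 there give convergence of the rescaled eigenvalues at each edge to the Airy point process, tested against bounded continuous functions supported on an outward half-line. This bounds the number of outliers in probability.

For independence we use the bidiagonal model [19], viewed variationally as in Ref. [20]. The singular values of $\sqrt MB_I$ have the law of those of a $K\times K$ bidiagonal matrix with independent entries $p_i\sim\chi_{M-i+1}$ and $q_i\sim\chi_{K-i}$. Changing the signs of alternate coordinates for the lower edge gives

$$\pm M\Lambda_\pm=\max_{\|v\|=1}Q_\pm(v),\qquad Q_\pm(v)=\pm\sum_{i=1}^K(p_iv_i\pm q_iv_{i+1})^2,\qquad v_{K+1}=0.$$

Define $\bar Q_\pm$ in the same way from $\bar p_i=\sqrt{M-i+1}$ and $\bar q_i=\sqrt{K-i}$. For unit $v$, put

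$$D(v)=\sum_i i\,v_i^2+N\sum_i(v_i-v_{i+1})^2\in[1,CN].$$

We first bound $\bar Q_\pm$, using the identity

$$\pm(pv\pm qv')^2=p(q\pm p)v^2+q(p\pm q)v'^2-pq(v-v')^2.$$

The first two terms give $v_i^2$ a total coefficient of at most $V_\pm(i-1)+1$, where $V_\pm(j)=\pm(\sqrt{M-j}\pm\sqrt{K-j})^2$. We have $V_\pm'\le2-\kappa^{1/2}-\kappa^{-1/2}\le-c$. For $i\le K/2$ we have $\bar p_i\bar q_i\ge cN$. For larger $i$ we have $N(v_i-v_{i+1})^2\le Ci(v_i^2+v_{i+1}^2)$. Hence

$$\bar Q_\pm(v)\le V_\pm(0)+C-cD(v).\tag{B1}$$

Now couple $p_i,q_i$ by quantiles to independent $\mathcal N(0,\frac12)$ variables $g_i,g_i'$, and let $\tilde O$ hide powers of $\log N$. W.h.p., all of $p_i-\bar p_i$, $q_i-\bar q_i$, $g_i$, and $g_i'$ are $\tilde O(1)$. Cramér's theorem [21] states that both tails of a standardized $\chi^2_n$ variable at $0\le x\le n^{1/6}$ are Gaussian up to a factor $1+O((1+x^3)/\sqrt n)$. Therefore, w.h.p., $p_i-\bar p_i-g_i$ and $q_i-\bar q_i-g_i'$ are $\tilde O(N^{-1/2})$ for all $i\le K/2$.

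Uniformly in $v$, with errors measured in Euclidean norm, it follows that

$$\begin{aligned}(\bar p_iv_i\pm\bar q_iv_{i+1})_i&=(\sqrt M\pm\sqrt K)\,v+O(\sqrt D),\\ \big((p_i-\bar p_i)v_i\pm(q_i-\bar q_i)v_{i+1}\big)_i&=\big((g_i\pm g_i')v_i\big)_i+\tilde O(\sqrt{D/N}).\end{aligned}$$

Expanding the square gives $Q_\pm=Q_\pm^\circ+\tilde O(\sqrt D)$, where

$$Q^\circ_\pm(v)=\bar Q_\pm(v)\pm2(\sqrt M\pm\sqrt K)\sum_i(g_i\pm g_i')v_i^2.$$

Both $Q_\pm$ and $Q_\pm^\circ$ are within $\tilde O(\sqrt N)$ of $\bar Q_\pm$. By the marginal laws, their maxima are at least $V_\pm(0)-\tilde O(\sqrt N)$ w.h.p. Equation (B1) then forces $D=\tilde O(\sqrt N)$ at their maximizers. Consequently

$$\max Q_\pm-\max Q_\pm^\circ=\tilde O(N^{1/4})=o(N^{1/3}).$$

The forms $Q_+^\circ$ and $Q_-^\circ$ are independent, because $g+g'$ and $g-g'$ are. Since $M\Lambda_\pm$ fluctuates on the scale $N^{1/3}$, the lemma follows. ∎

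## Appendix C: Proof of Theorem IV.2

### 1. Restricted iteration

W.h.p. we have $\min_{i\in I}|x_i^0|\ge N^{-2}$. By Lemma IV.1, w.h.p. also $\omega\le N^{-1/4}$ and $|1-X_*^2|\ge N^{-3/4}$. We work on this event.

Let $U_t$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. For $t\ge1$, the Cayley–Hamilton theorem gives

$$T_k^t=\kappa^{(t-1)/2}U_{t-1}(X_k)T_k-\kappa^{t/2}U_{t-2}(X_k).$$

If $X_*<1$, then $|U_t(X_k)|\le\min\{t+1,(1-X_*^2)^{-1/2}\}$. If $X_*>1$, then $|U_t(X_k)|\le\sinh((t+1)\omega)/\sinh\omega$. In both cases,

$$\|T^t\|\le C\min(t+1,N^{3/8})\,r^t\le\sqrt N\,r^t.\tag{C1}$$

The *restricted iteration* is Eq. (3) with the columns outside $I$ deleted. From a state supported on $I$, it agrees with the full iteration through the first time $t$ at which $\|G^\top z_t\|_\infty>\vartheta_t$. The next full iterate then has a false positive.

**Lemma C.1.** *If $\|w_0\|,\nu_0\le N^{-4}$, the restricted iteration has support $I$ at all times, and*

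$$1\le\frac{\nu_t}{\nu_0(e^\gamma\sqrt\kappa)^t}\le2,\qquad\|w_t-T^tw_0\|\le CN^3\nu_0^2\,r^t.\tag{C2}$$

*Proof.* Suppose Eq. (C2) holds up to time $t$. For $s\le t$, Eq. (C1) gives $\|w_s\|\le N^{-3}$, so $|h_{s,i}|\ge N^{-2}/2>\nu_s$ for $i\in I$. By Eq. (2),

$$0<b_s-\kappa\le CN^4\nu_s^2,\qquad\|f_{s+1}\|\le CN^{5/2}\nu_s^2.$$

The first bound sums to $O(N^{-4})$, which proves the estimate for $\nu_{t+1}$. The second bound and Eqs. (6) and (C1) give

$$\|w_{t+1}-T^{t+1}w_0\|\le CN^3\nu_0^2\sum_{s\le t}r^{t-s}(e^{2\gamma}\kappa)^s.$$

The sum is $O(r^{t+1})$, because $e^{2\gamma}\kappa/r\le1-c$. This closes the induction. ∎

### 2. Stable case

Let $\Delta=0$ and $\omega\le\gamma$, and start in $\mathcal C$. Equations (C1) and (C2) give

$$\|w_t\|\le2N^{-1/2}\nu_0r^t\le2N^{-1/2}\nu_t.$$

Thus $\|G^\top z_t\|_\infty<e^{-\gamma}\nu_t=\vartheta_t$ for all $t$. The full and restricted iterations agree forever, which proves part (a).

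### 3. Unstable case

We now fix the instance, and constants may depend on it. Fix a column $B_j$ with $j\notin I$. Almost surely, the $s_k$ are positive and distinct, no $|X_k|$ equals one, and $B_j$ is orthogonal to none of the $K$ left singular vectors of $B_I$.

Then $T$ is diagonalizable, and its eigenvalues $\mu$ of modulus $r$ are simple. Let $p_\mu$ and $\ell_\mu$ be their right and left eigenvectors, normalized by $\ell_\mu(p_\mu)=1$. The $z$-part of $p_\mu$ is a nonzero multiple of a left singular vector. Hence $c_\mu:=B_j^\top(p_\mu)_z\ne0$.

Near $(w,\nu)=(0,0)$ the signs in Eq. (1) are fixed. By the implicit function theorem, the restricted update extends to a holomorphic map

$$w'=Tw+O(|\nu|^2),\qquad\nu'=\big(e^\gamma\sqrt\kappa+O(|\nu|^2)\big)\nu.$$

Its linear part has spectral radius below one. Orbits from a small complex polydisc therefore stay in its domain, with $\nu_t=O((e^\gamma\sqrt\kappa)^t)$ uniformly. Since $e^{2\gamma}\kappa<r$, the series

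$$A_\mu(w_0,\nu_0)=\ell_\mu(w_0)+\sum_{t\ge1}\mu^{-t}\ell_\mu(f_t)$$

converges uniformly to a holomorphic function. This function is not identically zero, because $A_\mu(w,0)=\ell_\mu(w)$. Its real zero set thus has measure zero. Diagonalizing $T$ also gives

$$B_j^\top z_t=\sum_{|\mu|=r}c_\mu A_\mu\,\mu^t+o(r^t).\tag{C3}$$

If $\omega>\gamma$, then $\vartheta_t\le\nu_t=o(r^t)$. If $\Delta>0$, then $\vartheta_t\le\nu_t^2/\Delta=o(r^t)$. A locked state in the polydisc has $|B_j^\top z_t|\le\vartheta_t$ for all $t$, so Eq. (C3) gives $\sum_\mu c_\mu A_\mu(\mu/r)^t\to0$. Multiplying by $(\mu/r)^{-t}$ and taking Cesàro means shows that every $A_\mu$ vanishes. The locked states in the polydisc therefore form a null set.

Every trajectory in $\mathcal L$ enters the polydisc, since $e_t\to0$ and $b_t\to\kappa<1$ imply $z_t\to0$. It remains to check that preimages of null sets are null. On the open set where $|h_i|>\vartheta$ for all $i\in I$, the restricted update is smooth and factors as

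$$(x,z,\lambda)\mapsto(x',z,\lambda)\mapsto(x',z',\lambda)\mapsto(x',z',\lambda').$$

By Eq. (1), $b$ is a positive function of $(x',\lambda)$ that increases with $\lambda$. The three Jacobians are $\prod_{i\in I}S'(h_i)$, $b^M$, and $e^{2\gamma}\partial_\lambda(\lambda b)$, and all are positive. The update is thus a local diffeomorphism, and $\mathcal L$ lies in a countable union of null sets. This proves part (b).

Equation (9) is the limit of $\mathbb P(\omega\le\gamma)$, which Lemma IV.1 provides. ∎

## Appendix D: Derivation of Eq. (11)

The state in Eq. (10) lies in $\mathcal C$ w.h.p. If $\omega=0$, then $t_*=\infty$ by Theorem IV.2(a). Suppose that $\omega>0$, and consider the restricted iteration.

Since $z_0=-B_Ie_0$, the $z$-part of $Tw_0$ is $(1+\kappa-B_IB_I^\top)z_0$. The Chebyshev recurrence and Lemma C.1 then give

$$\|z_t\|=\sigma\kappa^{t/2}\big(Y_t+O(e^{\omega t}/N)\big),\qquad Y_t^2=\sum_ks_k^2\,U_t(X_k)^2\,\zeta_k^2.$$

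Here the $\zeta_k$ are the coordinates of $\zeta$ in the right singular basis. They are standard normal and independent of $B_I$.

Outside an event of vanishing probability, the following hold:

- $\omega=N^{-1/3+o(1)}$, and $c\le s_k\le C$ for all $k$;
- at most $\log N$ indices have $|X_k|>1$;
- all $|\zeta_k|\le\log N$, and the index attaining $X_*$ has $|\zeta_k|\ge1/\log N$.

Since $|U_t|\le t+1$ on $[-1,1]$, we obtain

$$Y_t\le N^{1/3+o(1)}e^{\omega t}+N^{3/2+o(1)}\quad(t\le N),\qquad Y_t\ge N^{1/3-o(1)}e^{\omega t}\quad(t\ge1/\omega).$$

Given $I$, the restricted trajectory is independent of $G$. Conditionally on it, the entries of $G^\top z_t$ are i.i.d. $\mathcal N(0,\|z_t\|^2/M)$. A union bound gives $\|G^\top z_t\|_\infty=N^{-1/2+o(1)}\|z_t\|$ for all $t\le N$, w.h.p.

By Eq. (C2), $\vartheta_t$ is within a factor of two of $N^a\sigma\kappa^{t/2}$. For $t\le N$, the ratio $\|G^\top z_t\|_\infty/\vartheta_t$ is therefore at most $N^{-a-1/6+o(1)}e^{\omega t}+o(1)$. For $1/\omega\le t\le N$, it is at least $N^{-a-1/6-o(1)}e^{\omega t}$. It first exceeds one when

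$$\omega t=\big(a+\tfrac16+o(1)\big)\log N,$$

which occurs before time $N$. Equation (8) now proves Theorem IV.3. ∎

## Appendix E: Proof of Theorem V.1

Here $\Delta=0$, and constants may depend on $\gamma$. For $\gamma>0$, Eq. (1) gives $S'\le(1-e^{-2\gamma})^{-1}$.

### 1. One-step bounds

W.h.p., for all $0<s\le1$,

$$\#\{i\in I:|x_i^0|\le s\}\le C\sqrt s\,N.\tag{E1}$$

Indeed, w.h.p. the count is zero for $s<N^{-2}$. For each of the $O(\log N)$ larger dyadic values of $s$, its mean and variance are at most $sN$. It therefore exceeds $2\sqrt sN$ with probability at most $1/N$.

Take any state with $u$ sufficiently small. Then $\|h-x^0\|\le Cu\nu\sqrt N$, so at most $Cu^2N$ coordinates outside $I$ exceed the threshold $e^{-\gamma}\nu$.

If $i\in I$ has $|h_i|<\sqrt\nu$, then $|x_i^0|\le2\sqrt\nu$ or $|h_i-x_i^0|>\sqrt\nu$. By Eq. (E1), there are at most $C\nu^{1/4}N\le Cu^4N$ such indices, and each has $|\psi_i|\le\nu$. For the other $i\in I$, Eq. (2) gives $|\psi_i|\le\nu^{3/2}$ and $|S'-1|\le2\nu$. Hence the successor satisfies

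$$|\operatorname{supp}v'|\le Cu^2N,\qquad|b-\kappa|\le Cu^2,\qquad\|f'\|\le Cu^2\nu\sqrt N,\qquad u'\le Cu.\tag{E2}$$

### 2. Contraction over a window

False positives are few, but their norm need not be small compared with $\|w\|$. We show that the Onsager term prevents them from regenerating one another.

Let $W=B_IB_I^\top$, and let $P_k$ be the lower right block of $T^k$. Then $P_0=1$, $P_1=\kappa-W$, and $P_{k+1}=(1+\kappa-W)P_k-\kappa P_{k-1}$. With $X=(1+\kappa-W)/(2\sqrt\kappa)$, this gives

$$P_k=\kappa^{k/2}U_k(X)-\kappa^{(k-1)/2}U_{k-1}(X).$$

By the Marchenko–Pastur law, for a polynomial $\varphi$ the trace $M^{-1}\operatorname{tr}(W\varphi(X))$ tends to $\bar\kappa$ times the semicircle average of $\varphi$. The $U_k$ are orthonormal for the semicircle law, so $M^{-1}\operatorname{tr}(WP_k)\to-\bar\kappa\,\delta_{k1}$ for $k\ge1$. Taking traces in the recurrence yields $M^{-1}\operatorname{tr}P_k\to\delta_{k0}$.

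Fix $n$ and $\eta>0$. We claim that for some $\delta'>0$, w.h.p.,

$$|p^\top(G^\top P_kG-\delta_{k0})q|\le\eta\|p\|\|q\|\qquad(0\le k\le n)\tag{E3}$$

for all $p,q$ with at most $\delta'N$ nonzero entries.

To see this, condition on $B_I$, with $\|P_k\|\le C_n$. For a fixed unit $p$, the Gaussian quadratic form $p^\top G^\top P_kGp$ has mean $M^{-1}\operatorname{tr}P_k$. By Bernstein's inequality, it deviates by more than $\eta/4$ with probability at most $2e^{-c(n,\eta)M}$. Take a $\frac14$-net on each support of size $m=\lceil2\delta'N\rceil$. There are at most $\binom Nm9^m$ points, so the union bound succeeds for small $\delta'$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net. This proves Eq. (E3).

Now let $u_0\le\delta$, where $\delta$ is small depending on $n$ and $\delta'$, and put $L=u_0\nu_0\sqrt N$. For $1\le t\le n$, Eq. (E2) gives

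$$|\operatorname{supp}v_t|\le\delta'N,\qquad\|v_t\|\le C_nL,\qquad\|f_t\|\le C_nu_0L.$$

It also shows that $\nu_t$ is within a factor of two of $\nu_0(e^\gamma\sqrt\kappa)^t$. Iterating Eq. (6), we find

$$w_t=T^tw_0-\sum_{s=1}^tT^{t-s}(0,Gv_s)+O_n(u_0L),\tag{E4}$$

and therefore

$$(h_t)_{I^c}=G^\top(T^tw_0)_z-\sum_{s=1}^t(G^\top P_{t-s}G-\delta_{ts})v_s+O_n(u_0L).$$

For large $N$, Eq. (C1) gives $\|T^t\|\le C(t+1)\kappa^{t/2}$ for $t\le n$, with $C$ independent of $n$. Restrict the last display to $\operatorname{supp}v_{t+1}$, and use $|S(h)|\le|h|$ and Eq. (E3). This gives

$$\|v_{t+1}\|\le C(t+1)\kappa^{t/2}L+C_n(\eta+u_0)L\qquad(0\le t<n),$$

where the case $t=0$ is immediate. Substituting into Eq. (E4) gives

$$\|w_n\|+\|v_n\|\le Cn^3\kappa^{n/2}L+C_n(\eta+u_0)L,$$

and so

$$u_n\le\Big[Cn^3e^{-\gamma n}+2(e^\gamma\sqrt\kappa)^{n/16}+C_n(\eta+u_0)\Big]u_0.$$

Choose $n$, then $\eta$, and then $\delta$ so that the bracket is at most $\frac12$. All estimates hold on a single event and uniformly over states. They can thus be iterated indefinitely, giving $u_t\le C2^{-t/n}$.

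For $t\ge C\log N$ we have $u_{t-1},u_t\le N^{-2}$. Equation (E2) then forces $v_t=0$. Moreover $\nu_t\le N^{-32}$ and $\|w_t\|\le N^{-3/2}\nu_t$, so the state is in $\mathcal C$. This proves part (a). Since $\omega<\gamma$ w.h.p., Theorem IV.2(a) gives stable locking and the convergence rate.

### 3. State evolution near the origin

Consider Eq. (4) with $\gamma\ge0$. Put $q=\tau^2/\nu^2$, $h=x^0+\tau Z$, and $\psi=h-S(h)$. Then

$$q'=e^{-2\gamma}q\,\frac RD,\qquad R=\tau^{-2}\mathbb E(S(h)-x^0)^2,\qquad D=\mathbb ES'(h).$$

Gaussian integration by parts applies even at $\gamma=0$, because $S$ is locally absolutely continuous with an integrable derivative [1, Appendix C]. We use subscripts $1$ and $0$ for conditioning on $x^0\ne0$ and $x^0=0$.

Given $x^0\ne0$, we have $h\sim\mathcal N(0,1+\tau^2)$. By Eq. (2), $d:=\mathbb E_1\psi'=\mathbb E_1[h\psi]/(1+\tau^2)$ lies in $[0,\nu^2]$, and $\mathbb E_1\psi^2\le2\nu^3$. Hence $D_1=1-d$ and $R_1\le1-2d+2\nu/q$.

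Given $x^0=0$, Eq. (1) gives

$$D_0-R_0=\tau^{-2}\mathbb E_0[S\psi]=\frac1q\,\mathbb E_0\frac{|S|}{|S|+\varepsilon},\qquad D_0\le\mathbb E\big[Z^2;\,|Z|>e^{-\gamma}q^{-1/2}\big].\tag{E5}$$

For $\nu\le\frac12$ we have $\frac34\rho\le D\le1$, and therefore

$$q'\le e^{-2\gamma}\Big(q-(1-\rho)\,\mathbb E_0\frac{|S|}{|S|+\varepsilon}+3\nu\Big).\tag{E6}$$

First let $\gamma=0$, in the easy phase, so that $\nu_t\to0$. The expectation in Eq. (E6) is at least $\frac12\mathbb P(|Z|\ge2q^{-1/2})$. For any $s>0$ and large $t$, the value $q_t$ thus drops by a fixed amount whenever it exceeds $s$. It never rises by more than $3\nu_t$. Hence $q_t\to0$, and the false-positive fraction $\mathbb P(|Z|>q_t^{-1/2})$ tends to zero.

Next fix $\theta\in(\sqrt{\bar\kappa},1)$. Since $D\le\rho+D_0$, Eq. (E5) provides $q_*\in(0,1)$ such that $\nu'\le\theta\nu$ whenever $q\le q_*$ and $\gamma$ is small. By Eq. (E6), the open region

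$$q+\frac{3\nu}{1-\theta}<q_*$$

is then invariant. The trajectory with $\gamma=0$ enters it at a finite time. The SE map is continuous in $(\tau,\nu,\gamma)$, by dominated convergence and the formula $D=\mathbb E[ZS(h)]/\tau$. The trajectory with small $\gamma>0$ therefore enters it too. From then on $\nu_t\to0$ and $q_{t+1}\le e^{-2\gamma}(q_t+3\nu_t)$, so $q_t\to0$.

### 4. Entry into the basin

Fix such a $\gamma>0$. We use the SE theorem [3, Theorem 1 and Lemma 1]; see also Ref. [22]. For deterministic Lipschitz denoisers and fixed $t$, it states that the empirical law of $(x_i^0,h_{t,i})$ converges to that of $(x^0,x^0+\tau_tZ)$. It also gives $\|x_t-x^0\|^2/M\to\tau_t^2$ and $\|z_t\|^2/M\to\tau_t^2$ in probability.

Apply it to the iteration that uses the deterministic values of $\lambda_t$ from Eq. (4). By induction on $t$, the iterates of Eq. (3) differ from these by $o(\sqrt N)$ in probability, and their $\lambda_t$ converge to the deterministic values. The inductive step uses $\|B\|\le C$ and two properties of $S$. First, $S$ is Lipschitz in $h$ and, by Eq. (2), continuous in $\lambda$ uniformly in $h$. Second, $S'$ is bounded and jointly continuous away from $|h|=\vartheta$, which is a null set for the limit law. Both Onsager coefficients therefore converge to $D/\alpha$.

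For each fixed $t$, it follows that $u_t$ converges in probability to $2\sqrt{\alpha q_t}+\nu_t^{1/16}$, evaluated along SE. By Sec. E.3, this is below $\delta$ for some fixed $t$. Part (a) is uniform over states, so it applies from that time on. This proves part (b). ∎
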